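\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Distribution of Fitness Effects from a Single Recurrent Tumor: Estimators, Exact Minimax Risk and a Sampling Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resistance mutations differ in the growth rates they confer. We show that, in a branching process model, the law $\nu$ of these rates can be recovered nonparametrically from one tumor sampled once, at recurrence. The tumor starts with $n$ sensitive cells, which mutate at rate $n^{-\alpha}$, $0<\alpha<1$. Resistant clones share an unknown death rate with a known upper bound, and $\nu$ is any law whose support has endpoints $0<a\le b<\infty$. A fraction $n^{-\kappa}$ of the cells is sampled. Suppose that the sample contains polynomially many sensitive cells and that $\kappa<\alpha a/b$. We then estimate the mutation rate, the decay rate of sensitive cells, the death rate and every moment of $\nu$ at an explicit polynomial rate. We estimate $\nu$ itself with the exact local minimax Wasserstein risk, which we prove to be asymptotic to $\pi^2b/(2\alpha(1-\alpha)\log^2n)$. If $\kappa\ge\alpha a/b$, no estimator of $\nu$ is locally uniformly consistent.
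\end{abstract}

\section{Introduction}

A tumor that returns after treatment often consists of many resistant clones, and these clones need not grow equally fast. The distribution of their growth rates, known as the distribution of fitness effects, describes the ways in which the tumor can escape the drug. Sequencing reveals clone sizes, but a patient usually provides a single sample, so no clone can be watched as it grows.

Foo and Leder \cite{FL} analyzed recurrence with a two-type branching process. Foo, Leder and Zhu \cite{FLZ} gave each resistant clone a random fitness, as Durrett and colleagues \cite{DFLMM} had done for growing tumors. These works start from a given fitness distribution and derive the behavior of the tumor.

In the opposite direction, Leder, Sun, Wang and Zhang \cite{LSWZ} showed that one sample at recurrence yields consistent estimators of the growth, birth and mutation rates, provided that all resistant clones have the same fitness. They proposed nonparametric estimation of a fitness distribution as a problem for future work. Leder, Wang and Zhang \cite{LWZ} added a carrying capacity and pre-existing resistance, again with a single resistant type. For a growing tumor, Ahmed and colleagues \cite{AFGL} gave a consistent estimator of a single fitness increase. They also proved a law of large numbers under random fitness, and hypothesized that the clone size spectrum is informative about its distribution. Fitness distributions have been fitted to sequencing data from normal tissues \cite{Williams}. We know of no earlier nonparametric estimator for a single recurrent tumor that has been proved consistent.

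Our problem is also related to mixture estimation and supersmooth deconvolution. Logarithmic rates are classical there \cite{Fan}, and exact constants are known for some losses \cite{BT,RR}. Wasserstein rates were found by Dedecker and Michel \cite{DM} and, for vanishing noise, by Durot and Mukherjee \cite{DuM}. These results do not cover our setting. Here the noise depends on the signal and on unknown parameters, and the clones are observed at a stopping time that depends on all of them.

In this work we solve the problem of \cite{LSWZ} for clones with random birth rates and a common death rate $d$. The main obstacle is $d$ itself. A clone with growth rate $\lambda$ survives with probability $\lambda/(\lambda+d)$, so the visible clones are a biased sample, and correcting the bias requires $d$. But $d$ only shifts the logarithm of a typical clone size by $\log(1+d/\lambda)$, and a change of order $1/\log n$ in $\lambda$ has the same effect. We separate the two by using the rare clones that were founded late. This gives $d$ at a polynomial rate, whatever the shape of the fitness distribution (Theorem \ref{thm:main}). We then find the exact local minimax risk for the distribution (Theorem \ref{thm:risk}). Both estimators need the sample to contain sensitive cells and to be deep enough to reach the slowest clones. Theorem \ref{thm:depth} shows that the depth condition is sharp.

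Section 2 describes the model and the data. Section 3 states the results, and Section 4 discusses their limitations. The proofs are in the Appendix.

\section{Model and Previous Results}

\subsection{Basic Model with Random Fitness}

The number $Z_0(t)$ of sensitive cells is a birth-death process with $Z_0(0)=n$, birth rate $r_0$, death rate $d_0$ and decay rate $\rho=d_0-r_0>0$. Given $Z_0$, mutations form a Poisson process of intensity $n^{-\alpha}Z_0(t)$, where $\alpha\in(0,1)$. Their number has order
\[
N=n^{1-\alpha}.
\]
Each mutation independently draws a growth rate $\lambda$ from a law $\nu$. It founds a clone that starts from one cell and has birth rate $\lambda+d$ and death rate $d$. The smallest and largest points of the support of $\nu$ are denoted by $a$ and $b$, and we assume $0<a\le b<\infty$. We also assume $d\in[0,D]$ for a known constant $D$. Let $Z_1(t)$ be the number of resistant cells. The recurrence time is
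\[
\gamma_n=\inf\{t:Z_1(t)\ge n\}.
\]
The quantities $\alpha,r_0,d_0,d,\nu,a,b$ are all unknown.

\subsection{Observable Data}

At time $\gamma_n$ each cell is sampled independently with a known probability $p=n^{-\kappa}$, $\kappa\ge0$. We observe $n$, $\gamma_n$, the number $Y_0$ of sampled sensitive cells, and the unordered list $Y_1,\dots,Y_I$ of nonzero numbers of sampled cells in the resistant clones. We use two conditions:
\[
\text{(A)}\quad \beta:=1-\kappa-\frac{\alpha\rho}{b}>0,
\qquad\qquad
\text{(B)}\quad \kappa<\frac{\alpha a}{b}.
\]
Under (A) the sample holds about $n^\beta$ sensitive cells. Under (B) it reaches early clones of the lowest fitness. When $\kappa=0$, condition (B) is automatic.

We write $\FF\sigma(\xi)=\int e^{i\xi x}\sigma(dx)$ for the Fourier transform of a measure or a function. The Wasserstein distance $W_1$ is the $L^1$ distance between distribution functions. The distance $W_\infty$ is the smallest essential supremum of $|X-X'|$ over couplings of the two laws.

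\subsection{Previous Results}

For $\nu=\delta_{\lambda_1}$ and $\kappa=0$ the model is that of \cite{LSWZ}, and (A) is the condition of their Theorem 4. That theorem gives consistent estimators of $\rho$, $\lambda_1$, $r_1=\lambda_1+d$ and $\alpha$. The error proved there for $\lambda_1$ is $o_{\PP}(n^{-u})$ for $u<\min\{(1-\alpha)/4,\ \alpha\rho/2\lambda_1,\ \beta/2\}$. No rate is given for $r_1$ or $\alpha$.

We will use Kendall's formula \cite{Kendall}. After binomial thinning, it says that the number $Y$ of sampled cells in a clone of rate $\lambda$ and age $t$ satisfies
\begin{equation}\label{kendall}
P_{\lambda,t}(k):=\PP(Y=k)=\frac{pe^{\lambda t}A^{k-1}}{(1+A)^{k+1}}\quad(k\ge1),
\qquad A=A_{\lambda,d}(t)=p(\lambda+d)\int_0^te^{\lambda s}ds.
\end{equation}
Thus $\PP(Y>0)=pe^{\lambda t}/(1+A)$, and given $Y>0$ the variable $Y$ is geometric with mean $1+A$.

\section{Theoretical Results}

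In Proposition \ref{prop:data} and Theorem \ref{thm:main} the data are generated by laws $\nu_n$ with $W_\infty(\nu_n,\nu)\to0$, while $a,b,\beta$ refer to $\nu$. The main case is $\nu_n=\nu$. Allowing sequences gives local uniformity.

\subsection{Convergence Results for the Observable Data}

For $\omega\in\RR$ let $\psi_\omega(0)=0$ and $\psi_\omega(k)=\prod_{j=1}^{k-1}(1+i\omega/j)$ for $k\ge1$. The binomial series and Euler's product for $\sinh$ give
\begin{equation}\label{psi}
\EE\psi_\omega(Y)=pe^{\lambda t}(1+A)^{i\omega-1},
\qquad |\psi_\omega(k)|^2\le\frac{\sinh\pi\omega}{\pi\omega}\le e^{\pi|\omega|}.
\end{equation}
This is a discrete form of the Mellin method for exponential mixtures \cite{MP}. With $T=\gamma_n$, define
\[
\hat\rho=\frac1T\log\frac{pn}{Y_0},\qquad S(\omega)=\sum_{l=1}^I\psi_\omega(Y_l),
\]
\[
H_{d'}(\omega,\lambda)=\int_0^Te^{-\hat\rho(T-t)}pe^{\lambda t}\bigl(1+A_{\lambda,d'}(t)\bigr)^{i\omega-1}dt .
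\]

\begin{proposition}\label{prop:data}
Assume (A) and (B). For each small $\eta>0$ there are $c,C>0$ such that the following hold with probability $1-O(\log^{-5}n)$.
\begin{enumerate}
\item[(i)] $|T/\log n-\alpha/b|\le\eta$.
\item[(ii)] $\frac12n^{\beta-\rho\eta}\le Y_0\le n$ and $|\hat\rho-\rho|\le Y_0^{-1/2}\log^3n$.
\item[(iii)] $cN\le I\le CN$, and for all $|\omega|\le\log n$,
\[
\Bigl|S(\omega)-N\int H_d(\omega,\lambda)\nu_n(d\lambda)\Bigr|\le C\bigl(N^{1/2}e^{\pi|\omega|/2}+NY_0^{-1/2}\bigr)\log^3n .
\]
\end{enumerate}
\end{proposition}
\begin{proof}See Section \ref{sec:data}.\end{proof}

\subsection{Consistent Estimators}

Let $d'\in[0,D]$, and let $\sigma'$ be a finite positive measure on $[1/\log n,(\log n)/T]$. Call the pair $(d',\sigma')$ \emph{compatible} if
\begin{equation}\label{compat}
\Bigl|S(\omega)-\int H_{d'}(\omega,\lambda)\sigma'(d\lambda)\Bigr|\le\bigl(I^{1/2}e^{\pi|\omega|/2}+IY_0^{-1/2}\bigr)\log^4n
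\quad\text{for all }|\omega|\le\log n .
\end{equation}
Among the compatible pairs, let $(\hat d,\hat\sigma)$ be one that \emph{maximizes the smallest point of the support of $\sigma'$}. The compatible set is weakly compact and this objective is upper semicontinuous, so a measurable maximizer exists. The idea of optimizing a functional over a confidence set is borrowed from Donoho \cite{Donoho}. Put
\[
\hat\alpha=1-\log_n\hat\sigma(\RR),\qquad \tilde\nu=\hat\sigma/\hat\sigma(\RR).
\]
If $T\notin[1,\infty)$, $I<3$ or $Y_0=0$, or if the compatible set is empty or contains a zero measure, we set all estimators to $0$ or $\delta_0$. Let
\[
\Delta_n=n^{-(1-\alpha)/2}+n^{-\beta/2}.
\]
Up to factors $n^{o(1)}$, its two terms are the inverse square roots of the numbers of clones and of sampled sensitive cells.

\begin{theorem}[Estimation under an arbitrary fitness distribution]\label{thm:main}
Assume (A) and (B), and fix $\epsilon>0$ and an integer $m\ge1$. With probability $1-O(\log^{-5}n)$,
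\[
|\hat\alpha-\alpha|+|\hat\rho-\rho|+|\hat d-d|+\Bigl|\int\lambda^m\,(\tilde\nu-\nu_n)(d\lambda)\Bigr|\le n^\epsilon\Delta_n,
\]
and for all $\xi\in\RR$,
\begin{equation}\label{spectral}
|\FF\tilde\nu(\xi)-\FF\nu_n(\xi)|\le N^{-1/2}e^{\pi|\xi|/(2\gamma_n)}\log^9n+n^\epsilon\Delta_n .
\end{equation}
\end{theorem}
\begin{proof}See Section \ref{sec:main}.\end{proof}

In the model of \cite{LSWZ} this gives the rate $n^\epsilon\Delta_n$ for all four parameters, including $r_1$, although the estimator does not know that $\nu$ is a point mass. It also adapts to an unknown finite number of resistance mechanisms.

\begin{corollary}\label{cor:atoms}
Assume (A) and (B), and let $\nu_n=\nu$ have finite support. For every $\epsilon>0$, we have $W_1(\tilde\nu,\nu)\le n^\epsilon\Delta_n^{1/2}$ with probability tending to one.
\end{corollary}
\begin{proof}See Section \ref{sec:main}.\end{proof}

\subsection{Optimality and the Sampling Threshold}

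For general $\nu$ we smooth $\tilde\nu$ with the classical best band-limited $L^1$ approximation of a step (see \cite{Vaaler}):
\[
\Psi(x)=\frac12+\frac12\int_0^1\cot\frac{\pi t}2\,\sin(tx)\,dt .
\]
Let $\hat\Omega=T(\log I-\sqrt{\log I})/\pi$ and $\hat F(x)=\int\Psi(\hat\Omega(x-\lambda))\,\tilde\nu(d\lambda)$. Restrict $\hat F$ to $[0,(\log n)/T]$, truncate its values to $[0,1]$, take the nondecreasing rearrangement, and set the value at the right endpoint to $1$. The result is the distribution function of our estimator $\hat\nu$.

For $0<\delta<a$ define
\[
\mathcal B_\delta=\{\nu':W_\infty(\nu',\nu)\le\delta\},\qquad
\mathcal R_n(\delta)=\inf_{\check\nu}\sup_{\nu'\in\mathcal B_\delta}\EE_{\nu'}W_1(\check\nu,\nu').
\]
Here and below, infima are over all estimators, including those that know $\alpha,r_0,d_0,d$ and $\mathcal B_\delta$. Put
\[
\Omega_n=\frac{\alpha(1-\alpha)\log^2n}{\pi b},\qquad C^*=\frac{\pi^2b}{2\alpha(1-\alpha)} .
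\]

\begin{theorem}[Exact local minimax risk]\label{thm:risk}
\leavevmode
\begin{enumerate}
\item[(a)] Under (A) and (B),
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\ \log^2n\sup_{\nu'\in\mathcal B_\delta}\EE_{\nu'}W_1(\hat\nu,\nu')\le C^* .
\]
\item[(b)] For every $\kappa\ge0$ and $\delta\in(0,a)$, we have $\liminf_n\mathcal R_n(\delta)\log^2n\ge C^*$. Moreover, for each fixed $x>0$,
\[
\inf_{\check\phi}\sup_{\nu'\in\mathcal B_\delta}\EE_{\nu'}\bigl|\check\phi-\FF\nu'(x\Omega_n)\bigr|\ge(1-o(1))\min\{1,N^{-(1-x)/2}\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Sections \ref{sec:upper} and \ref{sec:lower}.\end{proof}

So, under (A) and (B), the frequency $\Omega_n$ is the resolution limit of one tumor. For $x<1$, \eqref{spectral} recovers $\FF\nu(x\Omega_n)$ with polynomially small error. For $x\ge1$, no estimator has asymptotically smaller worst-case risk than the constant guess $0$.

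The constant $C^*$ does not involve $\kappa$. Under (A) and (B), sampling a vanishing fraction of the cells is therefore as good, to first order, as sampling all of them. Once (B) fails, consistency is lost.

\begin{theorem}[Sampling threshold]\label{thm:depth}
If $\kappa\ge\alpha a/b$, then $\liminf_n\mathcal R_n(\delta)>0$ for every $\delta\in(0,a)$. Hence, under (A), $\mathcal R_n(\delta)\to0$ for some $\delta>0$ if and only if $\kappa<\alpha a/b$.
\end{theorem}
\begin{proof}See Section \ref{sec:depth}.\end{proof}

\section{Summary and Discussion}

Inference from a single recurrent tumor does not require resistant clones to be equally fit. Under (A) and (B), the clone sizes and the sensitive cell count determine the death rate, the mutation rate and the whole fitness distribution. The size of one clone reveals its growth rate only to order $1/\log n$. Together, the clones reveal the distribution to order $1/\log^2n$, and no better in the minimax sense.

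The results have limitations. We assume a common death rate, growth rates bounded away from zero, no pre-existing resistance, and error-free assignment of sampled cells to clones. We do not prove that (A), or the term $n^{-\beta/2}$ in $\Delta_n$, is necessary. The results are asymptotic and we report no simulations. In particular, the factor $\log^4n$ in \eqref{compat} is chosen to simplify the proof, and would need calibration at realistic tumor sizes.

\section{Appendix}

\subsection{Preliminary Estimates}

Positive constants $c,C$ may change from line to line. They may depend on the model and on fixed auxiliary numbers such as $\eta$ and $\delta$, but not on $n$, which is always large. Auxiliary symbols are local to each subsection. To define the sample at all times, we give each cell an independent Bernoulli($p$) label at birth and count the labeled living cells.

Call a path $z$ of $Z_0$ \emph{regular} if
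\begin{equation}\label{regular}
\int_0^\infty|z(s)-ne^{-\rho s}|\,ds\le\sqrt n\log^3n,\qquad \sup_sz(s)\le n^{1+\alpha/2}.
\end{equation}
Since $\operatorname{Var}Z_0(s)\le Cne^{-\rho s}$, the integral has $L^2$ norm at most $C\sqrt n$. Also, $Z_0$ is a nonnegative supermartingale. So $Z_0$ is regular with probability $1-O(\log^{-6}n)$.

Given $Z_0$, the clones form a Poisson process. At a fixed time, the numbers of clones with $k=1,2,\dots$ sampled cells are thus independent Poisson variables. For two such sequences with means $\Lambda_0(k)$ and $\Lambda_1(k)$, the Hellinger bound gives
\begin{equation}\label{hell}
\TV^2\le\sum_k\bigl(\sqrt{\Lambda_0(k)}-\sqrt{\Lambda_1(k)}\bigr)^2 .
\end{equation}

Finally, let $G$ be a sum of independent geometric variables, at least $cN$ of which have mean at least $m$, where $2\le m\le n$. A geometric variable of mean $m$ has characteristic function of modulus $(1+4m(m-1)\sin^2(s/2))^{-1/2}$. Hence $|\EE e^{isG}|\le\exp(-cN\min\{1,m^2s^2\})$ for $|s|\le\pi$. The law of $G$ is log-concave, hence unimodal, and Fourier inversion gives
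\begin{equation}\label{anti}
\TV(G,G+1)=\max_\ell\PP(G=\ell)\le\frac{C}{m\sqrt N}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:data}}\label{sec:data}

(i) Let $t_\pm=(\alpha/b\pm\eta)\log n$. As $Z_1$ is a submartingale, $\PP(T\le t_-)\le\EE Z_1(t_-)/n\le n^{-c}$. Choose $b'<b$ with $b'(\alpha/b+\eta)>\alpha$, and note that $\nu_n([b',\infty))\ge c$. By \eqref{kendall} with $p=1$, a clone founded in $[0,1]$ with $\lambda\ge b'$ has size at least $e^{b'(t_+-1)}$ at time $t_+$ with probability at least $c$. Given a regular path, there are at least $cN$ such large clones, except with probability $e^{-cN}$. Then $Z_1(t_+)\ge n$.

(ii) Apply Doob's inequality to the martingale $e^{\rho s}Z_0(s)$ on $[0,j]$, for each integer $j\le t_++2$. With probability $1-O(\log^{-5}n)$ we get
\begin{equation}\label{doob}
|Z_0(s)-ne^{-\rho s}|\le C(ne^{-\rho s})^{1/2}\log^3n\qquad(s\le t_++1).
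\end{equation}
By (i), $y:=pne^{-\rho T}\ge n^{\beta-\rho\eta}$, and we take $\eta<\beta/\rho$. Given the unlabeled process, $Y_0$ is binomial with parameters $Z_0(T)$ and $p$. Chebyshev's inequality gives $|Y_0-y|\le C\sqrt y\log^3n$ outside a further event of probability $O(\log^{-6}n)$. Since $\hat\rho-\rho=T^{-1}\log(y/Y_0)$, (ii) follows.

(iii) Let $S_t(\omega)$ be the statistic $S(\omega)$ computed at time $t$, and let $\bar S_t(\omega)$ be its mean given $Z_0$. Given a regular path, $S_t(\omega)$ is a sum over a Poisson process of total intensity at most $CN$, with terms bounded by $e^{\pi|\omega|/2}$. By Bernstein's inequality,
\[
|S_t(\omega)-\bar S_t(\omega)|\le N^{1/2}e^{\pi|\omega|/2}\log n
\]
except with probability $4e^{-c\log^2n}$. We take a union bound over $t\in[0,t_++1]$ and $|\omega|\le\log n$ in a grid of mesh $n^{-3}$.

The total jump rate at time $T$ is at most $C(n+Z_0(T))$. So, except with probability $O(n^{-2})$, nothing happens between $T$ and the next grid time. By \eqref{psi} and \eqref{doob}, $\bar S$ is $Cn$-Lipschitz in $(t,\omega)$ on the range of the grid. Also $|\partial_\omega S_T(\omega)|\le ne^{\pi|\omega|/2}$, because $\sum_{l\ge1}Y_l\le n$. Hence the last display holds, with an extra factor $2$, at $t=T$ and all $|\omega|\le\log n$.

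The expectation in \eqref{psi} has modulus at most $1$. By \eqref{regular} and (ii),
\[
\Bigl|\bar S_T(\omega)-N\int H_d\,d\nu_n\Bigr|\le n^{-\alpha}\int_0^T|Z_0(s)-ne^{-\hat\rho s}|\,ds\le CNY_0^{-1/2}\log^3n .
\]
This proves the inequality in (iii). Let $B=2b/\alpha$. By (B), for small $\eta$ we have
\begin{equation}\label{eta}
\eta\le a/8,\qquad 1/p\le e^{(a-7\eta)T},\qquad b+\eta\le(\log n)/T\le B .
\end{equation}
Therefore
\begin{equation}\label{H0}
c\le H_{d'}(0,\lambda)\le C\qquad(a-\eta\le\lambda\le B,\ 0\le d'\le D).
\end{equation}
Since $I=S(0)$, it follows that $cN\le I\le CN$. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:atoms}}\label{sec:main}

We work on the event of Proposition \ref{prop:data}, where the argument is deterministic. The true pair $(d,N\nu_n)$ is compatible, and zero measures are not. By the maximization rule, $\hat\sigma$ is supported in $[a-\eta,B]$. By \eqref{compat} at $\omega=0$ and \eqref{H0}, its mass is at most $CN$.

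\paragraph{Change of variables.} In $H_d$ substitute $v=\log((1+A_{\lambda,d}(t))/p)$. With $q=1+d/\lambda-1/p$ we have $e^v+q=(1+d/\lambda)e^{\lambda t}$. Let $u_d(\lambda)$ be the value of $v$ at $t=T$. Then $p^{-i\omega}\int H_d(\omega,\lambda)\sigma(d\lambda)=\FF h_{d,\sigma}(\omega)$, where
\[
h_{d,\sigma}(v)=\int\Bigl(\frac{e^v+q}{e^{u_d(\lambda)}+q}\Bigr)^{\hat\rho/\lambda}\mathbf 1\{\log(1/p)\le v\le u_d(\lambda)\}\frac{\sigma(d\lambda)}{\lambda+d}.
\]
The functions $h=h_{d,\nu_n}$ and $\hat h=h_{\hat d,\hat\sigma/N}$ are bounded in $L^1$ and $L^\infty$. Both pairs are compatible, so
\begin{equation}\label{close}
|\FF(h-\hat h)(\omega)|\le\epsilon_1e^{\pi|\omega|/2}+\epsilon_2,
\qquad \epsilon_1=\frac{C\log^4n}{\sqrt N},\quad \epsilon_2=\frac{C\log^4n}{\sqrt{Y_0}}.
\end{equation}
This holds for all real $\omega$, since it is trivial for $|\omega|>\log n$.

\paragraph{Kernel estimates.} In this paragraph $d$ is any point of $[0,D]$. By \eqref{eta},
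\[
u_d(\lambda)=\lambda T+\log(1+d/\lambda)+\log\Bigl(1-\frac{\lambda q}{\lambda+d}e^{-\lambda T}\Bigr)
\]
is holomorphic for $\Re\lambda>a-6\eta$, $|\lambda|<B+4$. The last term and its first derivatives in $\lambda$ and $d$ are $O(e^{-cT})$. By the contraction principle, $u_d$ has a holomorphic inverse $\lambda_d$ near the rectangle
\[
Q^+=\{u:(a-5\eta)T\le\Re u\le(B+3)T,\ |\Im u|\le\pi/2\}.
\]
This inverse is real on the real axis, and
\begin{equation}\label{inverse}
\lambda_d(u)=\frac{u+O(1)}T,\qquad \lambda_d'(u)=\frac{1+O(1/T)}T,\qquad \partial_d\lambda_d(u)=-\frac{1+O(1/T)}{T(\lambda_d(u)+d)} .
\end{equation}
Put $\theta_d=\hat\rho/\lambda_d$. With $q$ evaluated at $\lambda_d(u)$, define for $u,v\in Q^+$
\[
K_d(u,v)=\exp\bigl\{-\theta_d(u)\bigl[u-v+\log(1+qe^{-u})-\log(1+qe^{-v})\bigr]\bigr\}.
\]
This kernel is holomorphic and $K_d(u,u)=1$. The two logarithms and their first derivatives are $O(e^{-cT})$. By \eqref{inverse}, $\theta_d'$ and $\partial_d\theta_d$ are $O(1/T)$, and on the real axis $-\theta_d'\ge c/T$ and $\partial_d\theta_d\ge c/T$. Since $|u-v|\le CT$, we obtain for all $d,d'\in[0,D]$:
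\begin{align}
&|K_d(u,v)|\asymp\exp\{-\theta_{d'}(\Re u)\,\Re(u-v)\},\label{K1}\\
&|\partial_uK_d+\theta_d(u)K_d|+|\partial_dK_d|\le CT^{-1}(1+|u-v|)\,|K_d|,\label{K2}\\
&-\partial_dK_d(u,v)\ge cK_d(u,v)\quad\text{for real $u,v$ with }u-v\ge\eta T.\label{K3}
\end{align}
For $g$ supported in $Q^+\cap\RR$, write $\KK_dg(u)=\int_{v\le u}K_d(u,v)g(v)\,dv$. Then
\begin{equation}\label{dual}
\int g\,h_{d,\sigma}\,dv=\int\KK_dg(u_d(\lambda))\,\frac{\sigma(d\lambda)}{\lambda+d}.
\end{equation}
Set
\[
v_0=(a-4\eta)T,\quad v_1=(a-3\eta)T,\quad J=[v_1,(B+3)T],\quad J_0=[(a-\eta)T,(B+1)T],
\]
and let $Q$ be the part of $Q^+$ with real part in $J$. Note that $u_d(\lambda)\in J_0$ for $\lambda\in[a-\eta,B]$.

The next lemma inverts $\KK$ with test functions to which \eqref{close} can be applied.

\begin{lemma}\label{lem:test}
Let $d_*\in[0,D]$ and $\theta=\theta_{d_*}$. Let $w\equiv1$ or $w(x)=e^{-\theta(x)(x-v_0)}$. Suppose that $f$ is holomorphic near $Q$, that $|f|+|f'|\le M_0w$ on $J$, and that $|f(u)|+|f'(u)|\le M_1w(\Re u)$ on $Q$, where $1\le M_0\le M_1\le e^{CT}$. Then there is a function $g$ supported in $J$, real if $f$ is real on $J$, such that
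\[
|g|\le CM_0w,\qquad \KK_{d_*}g=f+O(e^{-cT^2})\ \text{ on }J_0,\qquad
\Bigl|\int g(h-\hat h)\Bigr|\le CT^3(M_1\epsilon_1+M_0\epsilon_2).
\]
\end{lemma}

\begin{proof}
Both weights satisfy $w\le1$ and
\begin{equation}\label{weight}
e^{-\theta(u)(u-v)}w(v)\le e^{-c(u-v)}w(u)\qquad(v\le u\text{ in }J).
\end{equation}
For the second weight, the left side equals $w(u)\exp\{-(\theta(v)-\theta(u))(v-v_0)\}$, and we use $-\theta'\ge c/T$ and $v-v_0\ge\eta T$.

Write $K=K_{d_*}$. For $G$ continuous on $Q$ and holomorphic inside, put
\[
LG(u)=\int_{v_1}^uK(u,v)G(v)\,dv,\qquad RG(u)=\int_{v_1}^u\bigl(\partial_uK+\theta(u)K\bigr)(u,v)\,G(v)\,dv .
\]
Then $(LG)'+\theta LG=G+RG$. Integrate along the real axis to $\Re u$ and then vertically. Let $E$ be $Q$, $J$ or the left edge of $Q$. The path to a point of $E$ stays in $E$. By \eqref{K1}, \eqref{K2} and \eqref{weight}, $R$ therefore has norm at most $C/T$ with respect to $\sup_{u\in E}|G(u)|/w(\Re u)$.

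Let $\Phi$ be the standard normal distribution function. It is entire, and $|\Phi(x+iy)|\le e^{y^2/2}\Phi(x)$. Put $f_1(u)=\Phi(u-(a-2\eta)T)f(u)$ and solve $G+RG=f_1'+\theta f_1$ by the Neumann series. The three choices of $E$ give $|G|\le CM_1$ on $Q$, $|G|\le CM_0w$ on $J$, and $|G|\le e^{-cT^2}$ on the left edge. The function $y=LG-f_1$ solves $y'+\theta y=0$, so $|y|\le|f_1(v_1)|\le e^{-cT^2}$ on $J$. Thus
\[
g(v)=\Phi((B+2)T-v)\,G(v)\,\mathbf 1_J(v)
\]
has the first two properties.

The holomorphic extension of $g$ is $O(e^{-cT^2})$ on both vertical edges of $Q$. Moving the contour to the top or bottom edge gives the first of the bounds
\begin{equation}\label{Fg}
|\FF g(\omega)|\le CTM_1e^{-\pi|\omega|/2}+\frac{e^{-cT^2}}{1+|\omega|},\qquad |\FF g(\omega)|\le CTM_0,
\end{equation}
and the second is immediate. Now apply Parseval's identity to $\int g(h-\hat h)$. By \eqref{close} and \eqref{Fg}, the range $|\omega|\le T^{3/2}$ contributes at most $CT^{5/2}(M_1\epsilon_1+M_0\epsilon_2)$. By the Cauchy--Schwarz inequality, the rest contributes $O(e^{-cT^{3/2}})$, which is smaller than $\epsilon_1$.
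\end{proof}

\paragraph{The death rate.} We compare the number of clones near the low level $v_0$ with the number predicted from the larger clones. Let $\varphi=\Phi'$ and $g_0(v)=\varphi(v-v_0)\mathbf 1\{|v-v_0|\le\eta T\}$. Apply Lemma \ref{lem:test} with $d_*=\hat d$, the second weight, and
\[
f(u)=\int K_{\hat d}(u,v)g_0(v)\,dv .
\]
By \eqref{K1} and \eqref{K2} we may take $M_0=M_1=C$. Call the resulting function $g_1$, and let $g=g_0-g_1$. The function $g_0$ also satisfies \eqref{Fg} with $M_0=M_1=C$. Hence
\begin{equation}\label{gsmall}
\KK_{\hat d}\,g=O(e^{-cT^2})\ \text{ on }J_0,\qquad \Bigl|\int g(h-\hat h)\Bigr|\le CT^3(\epsilon_1+\epsilon_2).
\end{equation}
On $J_0$ and for all $d'\in[0,D]$, estimates \eqref{K1} and \eqref{K3} give $-\partial_{d'}\KK_{d'}g_0\ge cw$. Estimates \eqref{K1}, \eqref{K2} and \eqref{weight} give $|\partial_{d'}\KK_{d'}g_1|\le Cw/T$. Integrating in $d'$ between $d$ and $\hat d$, we get
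\[
\operatorname{sgn}(\hat d-d)\,\KK_dg\ge c|\hat d-d|\,w-O(e^{-cT^2})\quad\text{on }J_0 .
\]
We have $\nu_n([a-\eta,a+\eta])\ge c$. For $\lambda$ in this interval, $u_d(\lambda)-v_0\le5\eta T+C$ and $\theta(u_d(\lambda))\le2\rho/a$, so $w(u_d(\lambda))\ge ce^{-10\rho\eta T/a}$. By \eqref{dual},
\[
\int g\hat h=O(e^{-cT^2}),\qquad \Bigl|\int gh\Bigr|\ge c|\hat d-d|\,e^{-10\rho\eta T/a}-O(e^{-cT^2}).
\]
Together with \eqref{gsmall}, this yields
\begin{equation}\label{dhat}
|\hat d-d|\le CT^3e^{10\rho\eta T/a}(\epsilon_1+\epsilon_2).
\end{equation}

\paragraph{The fitness distribution.} Inequality \eqref{spectral} is trivial for $|\xi|>T\log n$. For $|\xi|\le T\log n$, apply Lemma \ref{lem:test} with $d_*=d$, $w\equiv1$ and
\[
f(u)=(\lambda_d(u)+d)\,e^{i\xi\lambda_d(u)} .
\]
By \eqref{inverse}, $|\Im\lambda_d|\le\pi/(2T)+C/T^2$ on $Q$. So we may take $M_0=CT$ and $M_1=CTe^{\pi|\xi|/(2T)}$. By \eqref{dual}, the resulting $g$ satisfies $\int gh=\FF\nu_n(\xi)+O(e^{-cT^2})$.

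By \eqref{K1} and \eqref{K2}, $|\KK_{\hat d}\,g-\KK_dg|\le C|\hat d-d|$. Since $\partial_du_d$ is bounded, we also have $|f(u_{\hat d}(\lambda))-f(u_d(\lambda))|\le CT|\hat d-d|$. Hence $\int g\hat h=N^{-1}\FF\hat\sigma(\xi)+O(T|\hat d-d|+e^{-cT^2})$, and
\[
|N^{-1}\FF\hat\sigma(\xi)-\FF\nu_n(\xi)|\le CT^4\bigl(\epsilon_1e^{\pi|\xi|/(2T)}+\epsilon_2\bigr)+CT|\hat d-d| .
\]
The same argument with $\lambda^m$ in place of $e^{i\xi\lambda}$ bounds the difference of the $m$th moments by a constant times the right side at $\xi=0$. The case $\xi=0$ also bounds $|\hat\sigma(\RR)/N-1|$. This controls $\hat\alpha-\alpha$ and the passage from $\hat\sigma/N$ to $\tilde\nu$. Finally, $\epsilon_1+\epsilon_2\le Cn^{\rho\eta/2}\Delta_n\log^4n$. Theorem \ref{thm:main} follows from \eqref{dhat} and Proposition \ref{prop:data} by taking $\eta$ small in terms of $\epsilon$. \qed

\begin{proof}[Proof of Corollary \ref{cor:atoms}]
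We use a standard moment argument (cf.\ \cite{WY}). Let $x_1,\dots,x_r$ be the atoms, and let $\ell(\lambda)$ be the distance from $\lambda$ to the nearest one. Since $\ell^2\le C\prod_j(\lambda-x_j)^2$, Theorem \ref{thm:main} gives $\int\ell^2d\tilde\nu\le Cn^\epsilon\Delta_n$. A $1$-Lipschitz function on $[0,B]$ that vanishes at $0$ differs by at most $C\ell$ from its interpolating polynomial at the atoms, and that polynomial has bounded coefficients. Kantorovich duality now gives $W_1(\tilde\nu,\nu)\le C(n^\epsilon\Delta_n)^{1/2}+Cn^\epsilon\Delta_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:risk}(a)}\label{sec:upper}

Rotating the contour in the definition of $\Psi$ onto the vertical lines through $0$ and $1$ gives
\[
\mathbf 1\{x>0\}-\Psi(x)=\frac{\sin x}2\int_0^\infty e^{-|x|s}\tanh\frac{\pi s}2\,ds\qquad(x\ne0).
\]
Since $\int_0^\infty|\sin x|e^{-sx}dx=\coth(\pi s/2)/(1+s^2)$, this function has $L^1$ norm $\pi/2$.

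Let $W_\infty(\nu_n,\nu)\to0$, and define $F^*$ like $\hat F$ with $\nu_n$ in place of $\tilde\nu$. Then $F^*$ is within $\pi/(2\hat\Omega)$ in $L^1$ of the distribution function of $\nu_n$. Work on the events of Proposition \ref{prop:data} and Theorem \ref{thm:main}, with $\epsilon$ small. For $|\xi|\le\hat\Omega$, the left side of \eqref{spectral} is at most $e^{-c\sqrt{\log n}}$. It is also at most $C|\xi|$. Therefore
\[
\sup_x|\hat F(x)-F^*(x)|\le C\int_0^1\min\{e^{-c\sqrt{\log n}},t\hat\Omega\}\,\frac{dt}t=o(\log^{-2}n).
\]
Truncation and nondecreasing rearrangement do not increase the $L^1$ distance to a distribution function \cite{CFG}. Thus $W_1(\hat\nu,\nu_n)\le\pi/(2\hat\Omega)+o(\log^{-2}n)$, where $\hat\Omega\ge(1-b\eta/\alpha-o(1))\Omega_n$. On the complementary event the loss is at most $\log n$, which adds $O(\log^{-4}n)$ to the risk. Letting $\eta\to0$ gives $\limsup_n\log^2n\;\EE W_1(\hat\nu,\nu_n)\le C^*$. If (a) failed, a diagonal choice would produce a sequence $\nu_n$ violating this bound. \qed

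\subsection{From Fixed Times to the Recurrence Time}

Both lower bounds compare two fitness laws $\nu^j=\mu+\mu^j$, $j=0,1$, which may depend on $n$. We require fixed numbers $0<a_-<b_-<b_+$ with the following properties. The common part $\mu$ is supported in $[a_-,b_+]$ and has an atom of fixed positive mass at $b_+$. The positive measures $\mu^j$ are supported in $[a_-,b_-]$.

Write $Z_1=U+V$, where $U$ and $V$ count the cells in clones drawn from $\mu$ and from $\mu^j$. Given $Z_0$, these two systems are independent. Let $\mathbf U(t)$ be the list of nonzero sampled sizes of the $U$-clones. Let $\mathbf V(t)$ be the corresponding list for the $V$-clones, together with the total $V(t)$.

The mean $m_j(t)=\EE_jZ_1(t)$ satisfies $m_j'\ge a_-m_j$, and $m_j(t)\asymp Ne^{b_+t}$ for $t\ge1$. So $m_j(\zeta_j)=n$ has a unique solution, and $\zeta_j=(\alpha/b_+)\log n+O(1)$ uniformly in $\mu^j$. Put
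\[
h_n=N^{-1/2}\log n,\qquad \TT=\bigcup_{j=0,1}[\zeta_j-h_n,\zeta_j+h_n].
\]

\begin{lemma}\label{lem:stop}
Suppose that the two laws of $\mathbf V(t)$ given $Z_0=z$ are within $n^{-c}$ in total variation, uniformly over $t\in\TT$ and regular $z$. Then the total variation distance between the two laws of the data tends to $0$.
\end{lemma}

\begin{proof}
Condition on a regular path $z$. It suffices to compare the laws $P_j$ of $(\gamma_n,\mathbf U(\gamma_n),\mathbf V(\gamma_n))$, since this triple and $z$ generate the data in the same way under both hypotheses.

Let $t\in\TT$. Except with probability $e^{-cN}$, at least $cN$ clones of rate $b_+$ founded in $[0,1]$ are alive at $t$. Given the founding times and rates of the living clones, their sizes are independent and geometric. So \eqref{anti} gives
\begin{equation}\label{Uanti}
\max_\ell\PP(U(t)=\ell)\le C\sqrt N/n .
\end{equation}
Let $\tau_\ell$ be the first time that $U$ equals $\ell$, and put
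\[
\mathcal C=\{\tau_\ell:\ 1\le\ell\le n,\ \tau_\ell\in\TT,\ V(\tau_\ell)=n-\ell\}.
\]
We first show that $\mathcal C=\{\gamma_n\}$ with high probability.

Choose $q\in(0,1)$ with $q\ge d/(d+a_-)$. Then $q^{Z_1}$ and $q^U$ are supermartingales. From any state, each of $Z_1$ and $U$ therefore ever drops by $r$ with probability at most $q^r$. After each visit to $n$, the process $Z_1$ never returns with probability at least $(1-q)/2$. Each point of $\mathcal C$ is a jump of $Z_1$ to $n$, so $\EE_j|\mathcal C|^2\le C$.

Let $r=\lceil\log^2n\rceil$. Under hypothesis $j$, the following events have probability $1-o(1)$, uniformly in $z$.
\begin{enumerate}
\item[(1)] Neither $Z_1$ nor $U$, after reaching a level $\ell\le2n$, ever falls to $\ell-r$. This follows from a union bound.
\item[(2)] $Z_1(\zeta_j-h_n)<n-3r$ and $Z_1(\zeta_j+h_n)>n+r$. Indeed, $|m_j(\zeta_j\pm h_n)-n|\ge cnh_n$. The conditional mean differs from $m_j$ by $O(\sqrt n\log^3n)$, and the conditional variance is $O(n^2/N)$.
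\item[(3)] $V$ does not jump at a time $t\in\TT$ with $|Z_1(t)-n|\le3r$. Since $b_-<b_+$, the expected number of jumps of $V$ in $\TT$ is at most $h_nn^{1-c}$. By independence and \eqref{Uanti}, the failure probability is at most $Crh_nn^{-c}\sqrt N=o(1)$.
\end{enumerate}
Assume (1)--(3), and let $s$ and $s'$ be the first times that $Z_1$ hits $n-2r$ and $n+r$. By (1) and (2), $[s,s']\subset\TT$, $|Z_1-n|\le3r$ on $[s,s']$, and every visit to $n$ lies in $[s,s']$. By (3), $V$ is constant there. So $U$ equals $\ell=U(s)+2r$ at every visit of $Z_1$ to $n$. By (1), $U$ did not reach $\ell$ before $s$. Hence $\gamma_n=\tau_\ell$ and $\mathcal C=\{\gamma_n\}$.

Let $M_j$ be the mean measure of the points $(t,\mathbf U(t),\mathbf V(t))$, $t\in\mathcal C$. By the Cauchy--Schwarz inequality,
\[
\|P_j-M_j\|\le\EE_j\bigl[1+|\mathcal C|;\ \mathcal C\ne\{\gamma_n\}\bigr]\to0 .
\]
Write $\pi_j(t,\mathbf v)=\PP_j(\mathbf V(t)=\mathbf v)$. If $\mathbf v$ has total $n-\ell$, independence gives
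\[
M_j(E\times\{\mathbf v\})=\EE\bigl[\pi_j(\tau_\ell,\mathbf v);\ \tau_\ell\in\TT,\ (\tau_\ell,\mathbf U(\tau_\ell))\in E\bigr].
\]
On $\TT$ the density of $\tau_\ell$ is at most $(C\ell+n^{-\alpha}z(t))\PP(U(t)=\ell-1)\le C\sqrt N$. Hence
\[
\|M_0-M_1\|\le C\sqrt N\int_\TT\sum_{\mathbf v}|\pi_0(t,\mathbf v)-\pi_1(t,\mathbf v)|\,dt\le Cn^{-c}\log n.\qedhere
\]
\end{proof}

We combine this lemma with Le Cam's two-point bound. If two parameter values are at distance $\ell$ and their data laws are at total variation distance $o(1)$, every estimator has risk at least $(1-o(1))\ell/2$ at one of them.

\subsection{Proof of Theorem \ref{thm:risk}(b)}\label{sec:lower}

\paragraph{The two laws.} Let $b_+=b+\delta/2$ and $\mu=\eta\delta_{b_+}$, where $\eta>0$ is small. Obtain $\nu_*$ from $\nu$ by removing mass $\eta$ from $[b-\delta/2,b]$. Here $T$ denotes $(\alpha/b_+)\log n+C$, with $C$ so large that $\TT\subset[0,T]$. Put
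\[
\Omega=x\Omega_n,\qquad \tau=\min\{1,N^{-(1-x)/2}\},\qquad \lambda_m=m\pi/\Omega .
\]
For a center $y\in[a,b]$, define the weights
\[
w_m=\frac{\pi T}\Omega\,\varphi\bigl(T(\lambda_m-y)\bigr)\mathbf 1\{|\lambda_m-y|\le\delta/4\}.
\]
Since $\Omega\asymp T^2$, Poisson summation gives $\sum w_m=1+O(e^{-cT^2})$ and $\sum(-1)^mw_m=O(e^{-cT^2})$. Let $\mu_y^j$ be the measure $\sum_m(1+(-1)^{m+j}\tau)w_m\delta_{\lambda_m}$, normalized to mass $1$, and let $\mu^j=\int\mu^j_y\,\nu_*(dy)$. Then $\nu^j\in\mathcal B_\delta$ and
\[
\FF\nu^0(\Omega)-\FF\nu^1(\Omega)=2(1-\eta+o(1))\tau .
\]
For $x=1$, the measure $\mu^0$ sits on the even lattice points and $\mu^1$ on the odd ones. Testing with the distance to the even points gives $W_1(\nu^0,\nu^1)\ge(1-\eta)\pi/\Omega_n$. Both claims follow by letting $\eta\to0$, once we verify the hypothesis of Lemma \ref{lem:stop}. The full list of sizes of the $V$-clones generates $\mathbf V(t)$, so we may take $p=1$.

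\paragraph{Complex growth rates.} Fix $\vartheta<\pi/2$ with $2\vartheta b_+>\pi b$. We claim that there is a constant $C_0$ such that
\begin{equation}\label{dom}
|P_{\lambda+is,t}(k)|\le CP_{\lambda',t}(k)\qquad(k\ge1,\ 0<t\le T,\ |s|\le\vartheta/T)
\end{equation}
whenever $\lambda\in[a/2,b_+]$ and $C_0/T\le\lambda'-\lambda\le2C_0/T$.

Write $A=A_{\lambda+is,d}(t)$ and $A_\lambda=A_{\lambda,d}(t)$. From the integral in \eqref{kendall}, $|\arg A|\le|s|(t+C)$, which is bounded by a constant less than $\pi/2$. Also $A_\lambda\cos\vartheta\le|A|\le(1+Cs^2)A_\lambda$. Therefore
\[
|A|/\cos(\arg A)\le A_\lambda\exp\{C(1+t)^2/T^2\}.
\]
On the other hand, $\partial_\lambda\log A_\lambda$ lies between $(\lambda+d)^{-1}+t/2$ and $(\lambda+d)^{-1}+t$. For large $C_0$ we thus have $|A|/\cos(\arg A)\le A_{\lambda'}\le CA_\lambda$. It follows that $|1+1/A|\ge1+1/A_{\lambda'}$ and $|1+A|\ge\max\{1,|A|\}\ge c(1+A_{\lambda'})$. Since
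\[
P_{\lambda+is,t}(k)=e^{(\lambda+is)t}(1+1/A)^{1-k}(1+A)^{-2},
\]
this proves \eqref{dom}.

\paragraph{The two mixtures are close.} Fix $y$ and $t\le T$. Let
\[
\bar P(k)=\sum_mw_mP_{\lambda_m,t}(k),\qquad \check P(k)=\sum_m(-1)^mw_mP_{\lambda_m,t}(k).
\]
By the residue theorem,
\[
\check P(k)=\frac1{2i}\oint\frac{T\varphi(T(u-y))P_{u,t}(k)}{\sin\Omega u}\,du .
\]
The contour is a rectangle with horizontal sides $\Im u=\pm\vartheta/T$. Its vertical sides lie half a lattice step beyond the extreme points with $w_m>0$. We have $|\sin\Omega u|\ge e^{\vartheta\Omega/T}/4$ on the horizontal sides and $|\sin\Omega u|\ge1$ on the vertical ones.

Cut the horizontal sides into cells of length $\pi/\Omega$. On each cell apply \eqref{dom}, with $\lambda'$ the lattice point lying the same fixed number of steps to its right. Since $\varphi(s-s')\le\varphi(s)e^{|ss'|}$ for real $s,s'$, we get $|\check P(k)|\le X_k+e_k$, where
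\[
X_k=Ce^{-\vartheta\Omega/T}\sum_mw_me^{2C_0T|\lambda_m-y|}P_{\lambda_m,t}(k).
\]
Here $e_k$ collects the vertical sides and the cells for which $\lambda'$ has zero weight. By \eqref{dom} and the Gaussian tail, $\sum_ke_k\le e^{-cT^2}$. As $|\check P|\le\bar P$, we have $\check P(k)^2/\bar P(k)\le4X_k^2/\bar P(k)+2e_k$. The Cauchy--Schwarz inequality then gives
\[
\sum_k\frac{\check P(k)^2}{\bar P(k)}\le Ce^{-2\vartheta\Omega/T}\sum_mw_me^{4C_0T|\lambda_m-y|}+2e^{-cT^2}\le Ce^{-2\vartheta\Omega/T}\le N^{-x-c}.
\]
The last step uses $2\vartheta\Omega/T=(2\vartheta b_+/\pi b)\,x\log N+O(1)$.

Under $\mu^j_y$, a clone of age $t$ has size $k$ with probability $(1+O(e^{-cT^2}))(\bar P(k)+(-1)^j\tau\check P(k))$. The function $(\sqrt s-\sqrt{s'})^2$ is convex and homogeneous, so we may integrate over centers and founding times. The total intensity is at most $CN$, and \eqref{hell} yields
\[
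\TV^2\le CN(\tau^2N^{-x-c}+e^{-cT^2})\le CN^{-c}.
\]
This verifies the hypothesis of Lemma \ref{lem:stop}. \qed

\subsection{Proof of Theorem \ref{thm:depth}}\label{sec:depth}

We move a fixed mass between two growth rates that are too low to be sampled well. We hide the change by a tiny adjustment of slightly faster clones.

\paragraph{The two laws.} Fix $a-\delta/2<x_0<x_1<y<a$, and let $b_+=b+\delta/2$. Obtain $\mu$ from $\nu$ by removing a small mass $2\eta$ from $[a,a+\delta/2]$ and moving mass $\eta$ from $[b-\delta/2,b]$ to $b_+$. Put
\[
T=(\alpha/b_+)\log n,\qquad q=pe^{yT},\qquad \iota=e^{-(y-x_1)T}.
\]
Both $q$ and $\iota$ are negative powers of $n$; for $q$ this uses $\kappa\ge\alpha a/b$. Fix an integer $L\ge1$ with $q^{L+1}\le pn^{-2}$, and let $y_l=y+l/T$. Define
\[
\mu^0=\eta\delta_{x_0}+\sum_{l=0}^L\frac\eta{L+1}\delta_{y_l},\qquad
\mu^1=\eta\delta_{x_1}+\sum_{l=0}^L\Bigl(\frac\eta{L+1}+c_l\Bigr)\delta_{y_l}.
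\]
To choose the $c_l$, let $G_0=1$ and $G_k(\lambda)=\int_0^{\zeta_0}e^{-\rho s}P_{\lambda,\zeta_0-s}(k)\,ds$ for $k\ge1$. We require
\begin{equation}\label{match}
\int G_k\,d\mu^0=\int G_k\,d\mu^1\qquad(0\le k\le L).
\end{equation}
For $\lambda\in[x_0,y_L]$ we have $A\le Cq$ in \eqref{kendall}. So, for $1\le k\le L$,
\[
G_k(\lambda)=(1+o(1))\frac{(1+d/\lambda)^{k-1}}{\rho+k\lambda}\,(pe^{\lambda\zeta_0})^k .
\]
Divide the $k$th equation in \eqref{match} by $G_k(y)$. The matrix of the system then tends to the invertible Vandermonde matrix $(e^{kl})_{0\le k,l\le L}$, and its right side is $O(\iota)$. So there is a solution with $c_l=O(\iota)$. Thus $\nu^0,\nu^1\in\mathcal B_\delta$, and comparing means gives $W_1(\nu^0,\nu^1)\ge\eta(x_1-x_0)-o(1)$. It remains to verify the hypothesis of Lemma \ref{lem:stop}.

\paragraph{The sampled sizes.} For $\lambda\in[x_0,y_L]$ and $t\le T+C$ we have $pe^{\lambda t}=\sum_kkP_{\lambda,t}(k)$, and the terms with $k>L$ sum to $O(q^{L+1})$. By \eqref{match}, $m_1(\zeta_0)=n+O(1/n)$. Hence $\TT\subset[\zeta_0-2h_n,\zeta_0+2h_n]$. For $t\in\TT$, regular $z$ and $1\le k\le L$, it follows that
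\[
\frac1n\int_0^tz(s)P_{\lambda,t-s}(k)\,ds=G_k(\lambda)+O\bigl(h_n(pe^{\lambda T})^k\bigr).
\]
Also $\int(pe^{\lambda T})^k\,|\mu^1-\mu^0|(d\lambda)\le C\iota q^k$. So the mean numbers of $V$-clones with $k$ sampled cells satisfy
\[
|\Lambda_1(k)-\Lambda_0(k)|\le CNh_n\iota q^k,\qquad \Lambda_0(k)\ge cNq^k\qquad(1\le k\le L),
\]
while $\sum_{k>L}k\Lambda_j(k)\le Cp/n$. By \eqref{hell}, the two lists of sampled sizes are within $n^{-c}$ in total variation. Let $\Sigma=\sqrt Ne^{yT}$. Since $p\,\EE_jV(t)=\sum_kk\Lambda_j(k)$ given $z$, we also have $|\EE_1V(t)-\EE_0V(t)|\le n^{-c}\Sigma$.

\paragraph{The total size.} Write $V(t)=V'+V''$, where $V'$ is the total size of the clones that are drawn from $\mu^0\wedge\mu^1$ and have no sampled cell. Then $V'$ has the same law under both hypotheses. It is independent of the pair formed by $V''$ and the sampled list.

The size $X$ of a clone satisfies $\EE X^2\le Ce^{2\lambda T}$ and $\EE[X^2;Y>0]\le p\,\EE X^3\le Cpe^{3\lambda T}$. Hence $\operatorname{Var}_jV''\le C(\iota+q)\Sigma^2$. So there is one integer $v$ with $\EE_j|V''-v|\le n^{-c}\Sigma$ for both $j$.

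Given their rates and founding times, the living clones counted in $V'$ have independent geometric sizes, because conditioning on no sampled cell tilts a geometric law by $(1-p)^k$. Except with probability $e^{-cN}$, at least $cN$ of them were founded in $[0,1]$, and these have mean at least $ce^{yT}$. By \eqref{anti}, $\TV(V',V'+1)\le C/\Sigma$. Replacing $V(t)$ by $V'+v$ therefore changes the law of $\mathbf V(t)$ by at most $Cn^{-c}$ in total variation.

After this replacement, the total is independent of the sampled list and has the same law under both hypotheses. Lemma \ref{lem:stop} and Le Cam's bound now give $\liminf_n\mathcal R_n(\delta)\ge\eta(x_1-x_0)/2$. The last assertion of the theorem follows by combining this with Theorem \ref{thm:risk}(a). \qed

\end{document}
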